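# Forecasting from Noisy Observations without Positivity: A Universal Rate and the Exact Minimax Exponent

Claude

*Autonomous unpublished manuscript*

## Abstract

The guarantees for Path-Dependent Neural Jump ODEs with noisy observations and a dependent observation framework (Andersson et al., 2024) cover only measurements that may occur given the observed past. Under a deterministic clinical protocol they say nothing about the patients who are not measured. We show that Gaussian observation noise removes this restriction, and we determine the statistical price. Consider a bounded process with arbitrary dynamics, observed on a finite time grid with unknown noise levels under an arbitrary unknown sequential protocol. Every identifiable forecast can be learned from $N$ paths with mean squared error $N^{-1/2+o(1)}$. For each protocol built from finitely many linear threshold tests, the minimax risk is $N^{-w/(1+w)+o(1)}$, where $w$ is the Waldschmidt constant of a subspace arrangement determined by the protocol. Every rational exponent in $[1/2,1]$ occurs. One jump ODE, trained by maximum likelihood, attains all these rates. We also find the exact exponent for unbounded processes with stretched-exponential tails lighter than Gaussian, and prove a stability bound for continuous observation times.

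## 1 Introduction

Neural Jump ODEs learn the conditional expectation of a stochastic process from irregular observations. Consistency was proved for Markovian diffusions by Herrera et al. (2021), and for the path-dependent model (PD-NJ-ODE) by Krach et al. (2022). Andersson et al. (2024) then allowed noisy observations and observation times that depend on the observed past.

One restriction survived these steps. The model is guaranteed to predict a coordinate at time $t$ only if, given the observed past, that coordinate might be measured at $t$. This is the *positivity*, or *overlap*, assumption. Hospital data violate it by design: a guideline orders a test for some recorded values and never for others. Yet a forecast is most useful when the test is not ordered.

We show that the two extensions of Andersson et al. interact. With Gaussian noise, it suffices that the relevant combination of measurements is taken for a positive fraction of patients, whatever rule selects them from their records. Our main result is the resulting minimax rate. For bounded processes its exponent is never below $1/2$, and for threshold protocols it is determined by an invariant from algebraic geometry. For example, if a test is ordered when at least $r$ of $d$ baseline values lie in a borderline range, the minimax risk is $N^{-d/(d+r)+o(1)}$.

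### 1.1 Related Work

Later work on Neural Jump ODEs, such as Crowell et al. (2025), also controls the prediction error only at potential observation times.

The idea that measurement noise can substitute for randomisation is not ours. It appears in Robbins and Zhang (1989) and Rokkanen (2015). The closest work is Eckles et al. (2020), who identify and estimate weighted treatment effects for one threshold on one variable with a known noise law. Without overlap, Cai et al. (2025) characterise identifiability and give sample bounds for classes that permit extrapolation. The preprint *Extrapolation beyond overlap* (arXiv:2612.45279) derives minimax rates for a rectangular overlap region, assuming geometric polynomial approximability of the conditional effect. We place no regularity assumption on the latent law. We know of no earlier rate valid for all sequential protocols, and of no earlier minimax exponent governed by a Waldschmidt constant.

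Extrapolation by truncated expansions is studied by Demanet and Townsend (2019). For Hermite expansions of degree $n$, Beauchard et al. (2018) bound the cost of observing on a subset by $C^nn^{n/2}$ for open sets, and by $C^n$ for sets of positive density at infinity. We find the sharp exponent between these bounds for polyhedral sets (Remark 4.3). Our key lemma is a relative of the Schwarz lemmas of Waldschmidt (1977) and Moreau (1980), and uses the method of Bombieri (1970).

The likelihood analysis follows Wong and Shen (1995) and Ghosal and van der Vaart (2001). Moment matching and Hermite moment comparisons are standard tools for Gaussian mixtures (Cai and Low, 2011; Wu and Yang, 2020).

### 1.2 Outline of the Work

Section 2 recalls the prediction problem and the classical results we use. Section 3 introduces the setting and the estimator, proves the upper bounds and computes examples. Section 4 proves the matching lower bound. Section 5 treats continuous observation times and the limits of the result. Appendix A contains four statistical lemmas.

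## 2 Recall: Prediction from Noisy and Dependent Observations

In Andersson et al. (2024), a process $X$ in $\mathbb R^d$ is seen through $O_{t_k}=X_{t_k}+\epsilon_k$ at random times $t_k$, and a mask $M_k$ selects the recorded coordinates. The target is $\hat X_t=\mathbb E[X_t\mid\mathcal A_t]$, where $\mathcal A_t$ is the recorded information. The model output $Y$ is trained on the terms $|M_k\odot(O_{t_k}-Y_{t_k-})|^2$.

Their Assumption 4.1(viii) bounds the conditional probability of recording each coordinate from below. Their Section 5.2 extends convergence to the conditional support of the next observation time.

### 2.1 Intuitive Example Application

On admission, $d$ vital signs are measured with noise. A blood test is done the next morning exactly if the recorded vector lies in a set $S\subset\mathbb R^d$. We want to forecast the blood value for every patient.

The loss above does not change when this forecast is altered outside $S$, so minimising it over a universal model class gives no guarantee there. However, the protocol sees only noisy values, so patients in every true state are sometimes tested. The question is how much these patients reveal.

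### 2.2 Technical Background and Mathematical Notation

We write $|\cdot|$ for the Euclidean norm and $\gamma$ for the standard Gaussian measure, with density $\varphi$. The Hellinger distance is defined by $h^2(p,p')=\int(\sqrt p-\sqrt{p'})^2$. It satisfies $\|p-p'\|_1\le 2h(p,p')$ and does not increase under marginalisation.

For a polynomial $P$, let $\|P\|$ be the supremum of $|P|$ on the *complex* unit ball. We say that $P$ vanishes to order $m$ at a point if all its derivatives of order less than $m$ vanish there. Constants $C$ may change from line to line. They never depend on $N$, on the large parameters $k,n$, or on the unknown law.

We use four classical facts.

**(F1)** Let $E\subset\{z\in\mathbb R^D:|z|\le R\}$ have volume at least $c_0>0$. Every polynomial of degree at most $n$, with $n\ge1$, satisfies
$$\sup_{z\in\mathbb C^D,\,|z|\le R}|P(z)|\le C^n\int_E|P|,\qquad C=C(D,R,c_0).$$
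Indeed, $|P|\le 2c_0^{-1}\int_E|P|$ on a set of volume at least $c_0/2$. The Remez inequality of Brudnyi and Ganzburg (1973) extends this bound to $[-R,R]^D$. Bernstein's growth inequality in each variable extends it to the complex polydisc. Each step costs a factor $C^n$.

**(F2)** Consider a sequence of plurisubharmonic functions on $\mathbb C^D$ that is locally uniformly bounded above. Either it tends to $-\infty$ locally uniformly, or a subsequence converges in $L^1_{\rm loc}$ to a plurisubharmonic function $u\not\equiv-\infty$ (Hörmander, 1983, Theorem 4.1.9).

**(F3)** For every plurisubharmonic $u\not\equiv-\infty$ on $\mathbb C^D$ there is an entire $f\not\equiv0$ with $\int|f|^2e^{-u}(1+|z|^2)^{-3D}<\infty$ (Bombieri, 1970; Hörmander, 1990, Section 4.4).

**(F4)** The Hermite polynomials satisfy $e^{\langle x,z\rangle-|x|^2/2}=\sum_\beta x^\beta\mathrm{He}_\beta(z)/\beta!$. They are orthogonal in $L^2(\gamma)$ with squared norms $\beta!$. If $\deg P\le n$, then $\|P\|_{L^4(\gamma)}\le3^{n/2}\|P\|_{L^2(\gamma)}$ (Janson, 1997, Theorem 5.10). By Hölder's inequality, $\|P\|_{L^1(\gamma)}\ge3^{-n}\|P\|_{L^2(\gamma)}$.

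## 3 Prediction without Positivity

### 3.1 Setting without Positivity

As in Example 5.3 of Andersson et al. (2024), observation times lie in a finite grid $\mathbb T\subset[0,T]$ containing $0$. A *slot* is a pair $i=(t,j)\in I:=\mathbb T\times\{1,\dots,d\}$, and $I_0$ is the set of slots at time $0$. Put $O_i=X_i+\epsilon_i$. The random set $A\subset I$ of recorded slots is the *design*. The training data are $N$ independent copies of $(A,O_A)$.

**Assumption 3.1.** For fixed $B>0$, $\kappa\in(0,1]$ and $0<\sigma_-\le\sigma_+$, the following hold.

1. $(\mathbb E|X_i|^m)^{1/m}\le Bm^{(1-\kappa)/2}$ for all $i\in I$ and all integers $m\ge1$.
2. The variables $\epsilon_{(t,j)}\sim\mathcal N(0,\sigma_j^2)$ are independent of each other and of $X$, with $\sigma_j\in[\sigma_-,\sigma_+]$.
3. All of $I_0$ is recorded. Each later mask is a measurable function of the earlier masks, the earlier recorded values, and a random seed independent of $(X,\epsilon)$. We call this rule the *protocol*. With positive probability, $A\ne I_0$.

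The case $\kappa=1$ means $|X_i|\le B$. Smaller $\kappa$ allows tails of order $\exp(-|x|^{2/(1-\kappa)}/C)$. The law $\mu$ of $X_I$ is otherwise arbitrary. We call $\theta=(\mu,\sigma)$ a *model* and write $\Theta$ for the set of models. Unlike in Assumption C.1 of Andersson et al., masks may react to past noise.

Let $p_a=p_a^\theta$ be the density of $O_a$. Let $\pi_a(z)$ be the probability that the protocol produces the design $a$ when fed the values $z\in\mathbb R^a$. The protocol reads only recorded values, so $\mathbb P(A=a\mid X,\epsilon)=\pi_a(O_a)$. Hence the data have density
$$q^\theta(a,z)=\pi_a(z)\,p^\theta_a(z),\qquad\text{and}\qquad\sum_a\pi_a(z_a)=1\ \text{ for }z\in\mathbb R^I. \tag{1}$$

A design $a$ is *active* if $\mathbb P(A=a)>0$. Since $p_a>0$, this does not depend on $\theta$. An active design is *maximal* if no other active design contains it.

A *task* is a pair $(c,i)$ with $I_0\subset c\subset I$ and $i\notin c$. Its solution is
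$$F^\theta_{c,i}(z)=\mathbb E_\theta[X_i\mid O_c=z].$$
If the slots recorded up to time $t$ are $c$ and $(t,j)\notin c$, Bayes' rule gives $\hat X_{t,j}=F_{c,(t,j)}(O_c)$ under any protocol. Tasks also include long-term forecasts and imputation.

A task is *covered* if $c\cup\{i\}$ is contained in an active design. This replaces positivity, and it cannot be weakened.

**Proposition 3.2.** *The solution of a task that is not covered is not identifiable over $\Theta$.*

*Proof.* Take a probability measure $\mu_c$ and a signed measure $\zeta$ on $\mathbb R^c$ with $|\zeta|\le\mu_c$. Define two laws of $(X_c,X_i)$ by
$$\mu_\pm=\mu_c\otimes\frac{\delta_B+\delta_{-B}}2\ \pm\ \zeta\otimes\frac{\delta_B-\delta_{-B}}2, \tag{2}$$
and set all other slots to $0$. With $\varphi_\sigma$ the noise density, the solutions are $F^\pm=\pm B\,(\zeta*\varphi_\sigma)/(\mu_c*\varphi_\sigma)$.

Call $\zeta$ *degenerate* if integrating out any one coordinate gives zero. In that case $\mu_+$ and $\mu_-$ have the same marginal on every set of slots that does not contain $c\cup\{i\}$. Take $\zeta=((\delta_B-\delta_{-B})/2)^{\otimes c}$ and $\mu_c=|\zeta|$. By (1) the two data laws coincide, while $F^+\ne F^-$. ∎

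The risk of an estimator $\hat F$ is
$$\mathcal R_N(\hat F)=\sup_{\theta\in\Theta}\ \max_{(c,i)\text{ covered}}\ \mathbb E_\theta\int(\hat F_{c,i}-F^\theta_{c,i})^2\,p_c^\theta .$$
The integral runs over all histories, including those after which slot $i$ is never recorded. It also bounds the error under any other protocol used at test time, because histories with slots $c$ then have sub-density at most $p_c$.

### 3.2 The Waldschmidt Constant of a Protocol

Call $S\subset\mathbb R^D$ *polyhedral* if, up to a null set, it is a non-empty finite union of non-empty open polyhedra $\Pi_l=\{z:W_lz<v_l\}$. Let $L_l$ be the linear span of the recession cone $\{x:W_lx\le0\}$.

**Definition 3.3.** The *Waldschmidt constant* of $S$ is
$$w(S)=\inf\Big\{\frac{\deg Q}{m}:\ m\ge1,\ Q\ne0\text{ a real polynomial vanishing to order }m\text{ on }\bigcup_lL_l\Big\}\in[1,\infty].$$
A protocol is *polyhedral* if each $\pi_a$ is constant on the open cells of a finite hyperplane arrangement. Its Waldschmidt constant is
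$$w=\min_{b\text{ maximal}}w(\{\pi_b>0\}).$$

When a polyhedron is cut into finitely many polyhedra, its recession cone is the union of theirs, and one of these has the same span. So $\bigcup_l L_l$ and $w(S)$ depend only on $S$. Products of linear forms show that $w(S)=\infty$ exactly when some $L_l$ equals $\mathbb R^D$.

Protocols computed by decision trees, linear scores or thresholded ReLU networks are polyhedral.

### 3.3 The Model and its Objective Function

Suppose $\mu$ has finitely many atoms $x^r\in\mathbb R^I$, with weights $\mu_r$. Then $\hat X$ is the output $Y$ of the following jump ODE, whose hidden state is constant between observations:
$$H_{0-,r}=\log\mu_r,\qquad H_{t,r}-H_{t-,r}=\sum_{j:(t,j)\in A}\frac{O_{t,j}\,x^r_{t,j}-(x^r_{t,j})^2/2}{\sigma_j^2},\qquad Y_t=\sum_r\operatorname{softmax}(H_t)_r\,x^r_t .$$
Compared with the general PD-NJ-ODE, the jump is restricted to be affine in the recorded values, and the readout is a softmax average. We train atoms, weights and noise levels with the objective
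$$\hat\Phi_N(\theta)=-\frac1N\sum_{l=1}^N\log p^\theta_{A^{(l)}}\big(O^{(l)}_{A^{(l)}}\big).$$

Let $\hat\theta_N\in\Theta$ be a measurable choice with $\hat\Phi_N(\hat\theta_N)\le\inf_\Theta\hat\Phi_N+1/N$. It can be taken to have finitely many atoms, since rounding $X$ towards zero preserves Assumption 3.1. The estimator is $\hat F_N=F^{\hat\theta_N}$. It requires no knowledge of the protocol.

### 3.4 Convergence Theorem without Positivity

**Theorem 3.4.** *Let Assumption 3.1 hold.*

*(a) For every protocol, $\mathcal R_N(\hat F_N)\le N^{-\kappa/(1+\kappa)+o(1)}$.*

*(b) For every polyhedral protocol, both $\mathcal R_N(\hat F_N)$ and $\inf_{\hat F}\mathcal R_N(\hat F)$ equal*
$$N^{-\frac{\kappa w}{1+\kappa w}+o(1)},$$
*where the fraction is read as $1$ if $w=\infty$.*

We prove the upper bounds here and the lower bound in Section 4. The likelihood controls $p_b$ only where $\pi_b>0$, so smallness has to be propagated to all of $\mathbb R^b$. The central step turns Definition 3.3, which concerns exact vanishing, into an inequality that is uniform in the degree.

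**Lemma 3.5.** *Let $S\subset\mathbb R^D$ be polyhedral, let $\mathcal L\subset\mathbb C^D$ be the union of the complexified spaces $L_l$, and let $\nu>1/w(S)$. There is $r_0>0$ such that, for all $0<r\le r_0$, all $n\ge0$ and all homogeneous polynomials $Q$ of degree $n$,*
$$\|Q\|\le r^{-\nu n}\sup\{|Q(z)|:\ |z|\le1,\ \operatorname{dist}(z,\mathcal L)\le r\}.$$

*Proof.* The claim is trivial if $n=0$ or $\mathcal L=\mathbb C^D$. Suppose it fails. Then there are $r_s\to0$ and homogeneous $Q_s$ of degrees $n_s\ge1$ with $\|Q_s\|=1$, for which the supremum is below $r_s^{\nu n_s}$. The plurisubharmonic functions $u_s=n_s^{-1}\log|Q_s|$ satisfy $u_s(z)\le\log|z|$ and have maximum $0$ on the unit ball.

Fix $l$ and write $z=x+y$, with $x$ in the complexification of $L_l$ and $y$ orthogonal to it. Let $|x|\le1/2$ and $r_s\le|y|\le1/2$. The function $\xi\mapsto u_s(x+\xi y/|y|)$ is at most $\nu\log(2|\xi|)$ on the circles $|\xi|=r_s$ and $|\xi|=1/2$. The maximum principle on the annulus gives $u_s(z)\le\nu\log(2|y|)$.

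By (F2), a subsequence converges in $L^1_{\rm loc}$ to a plurisubharmonic $u\not\equiv-\infty$. Almost everywhere, and for every $l$,
$$u(z)\le\log|z|,\qquad u(x+y)\le\nu\log(2|y|)\quad\text{if }|x|,|y|\le\tfrac12. \tag{3}$$

For a large integer $m$, apply (F3) to $2mu$. By (3), the resulting entire function $f\not\equiv0$ satisfies
$$\int_{\mathbb C^D}\frac{|f|^2}{(1+|z|^2)^{m+3D}}<\infty,\qquad\int_{|x|,|y|\le1/2}\frac{|f|^2}{|y|^{2m\nu}}<\infty .$$
By Parseval's identity on circles, the first integral is finite for each homogeneous part of $f$. Polar coordinates then show that $f$ is a polynomial of degree less than $m+2D$. Likewise, the second integral is finite for each part of $f$ that is homogeneous in $y$, so every such nonzero part has degree greater than $m\nu-D$ in $y$.

Hence $f$ vanishes to order at least $m\nu-D$ on every $L_l$. The same holds for the real and imaginary parts of $f|_{\mathbb R^D}$, one of which is nonzero. Therefore
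$$w(S)\le\frac{m+2D}{m\nu-D}\xrightarrow{m\to\infty}\frac1\nu,$$
which contradicts $\nu>1/w(S)$. ∎

Call a pair $(S,\nu)$ *admissible* in either of two cases:

- **(A)** $S\cap\{|z|\le1/c_0\}$ has volume at least $c_0$ for some $c_0\in(0,1]$, and $\nu=1$.
- **(B)** $S$ is polyhedral and $\nu>1/w(S)$.

In case (A), all constants below depend on $S$ only through $c_0$ and the dimension.

**Lemma 3.6.** *Let $(S,\nu)$ be admissible and fix $C_0$. For all large $k$, every polynomial $P$ of degree at most $C_0k$, with homogeneous parts $P_n$, satisfies*
$$k^{n/2}\|P_n\|\le e^{Ck}\,k^{\nu n/2}\,J,\qquad J:=\int_{S\cap\{|z|\le\sqrt k\}}|P| .$$

*Proof.* Since $P_n(z)=\frac1{2\pi}\int_0^{2\pi}P(e^{\mathrm it}z)e^{-\mathrm int}\,dt$, a bound for $P$ on a set invariant under $z\mapsto e^{\mathrm it}z$ also holds for $P_n$. In case (A), (F1) thus gives $\|P_n\|\le\|P\|\le e^{Ck}J$, which is the claim.

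In case (B), fix $l$ and a ball of radius $r$ around $z_0$ inside $\Pi_l$. Let $\Lambda$ be the linear map that multiplies $L_l$ by $\sqrt k$ and fixes $L_l^\perp$. The set
$$E=\{x+y:\ W_lx\le0,\ |x|\le\tfrac12,\ y\in L_l^\perp,\ |y|<r\}$$
has positive volume and does not depend on $k$. For large $k$ we have $z_0+\Lambda E\subset\Pi_l\cap\{|z|\le\sqrt k\}$. As $\det\Lambda\ge1$, it follows that $\int_E|P(z_0+\Lambda v)|\,dv\le J$.

By (F1), $|P(z_0+\Lambda v)|\le e^{Ck}J$ for all complex $v$ with $|v|\le|z_0|+2$. Taking all $l$ together, $|P|\le e^{Ck}J$ on
$$\{z\in\mathbb C^D:\ |z|\le\sqrt k,\ \operatorname{dist}(z,\mathcal L)\le1\}.$$
This set is invariant under $z\mapsto e^{\mathrm it}z$, so $P_n$ obeys the same bound. Rescale by $\sqrt k$ and apply Lemma 3.5 with $r=k^{-1/2}$. ∎

**Proposition 3.7 (stability).** *Let $I_0\subset b$ and let $(S,\nu)$ be admissible in $\mathbb R^b$. Put $\alpha=\kappa/(\kappa+\nu)$ and fix $\eta\in(0,2\alpha)$. If two models satisfy $\int_S|p_b-p_b'|\le\Delta$ and $\|p_{I_0}-p'_{I_0}\|_1\le\Delta$, then*
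$$h^2(p_b,p_b')\le C\Delta^{2\alpha-\eta}.$$

*Proof.* Since $h^2\le2$, it suffices to treat small $\Delta>0$. Write $\Delta=k^{-k}$ with $k$ real and large. With the entire functions $U_b,U_b'$ of Lemma A.1,
$$p_b-p_b'=\varphi_\sigma G,\qquad G=U_b-\frac{\varphi_{\sigma'}}{\varphi_\sigma}U_b' .$$
Lemma A.2 gives $|\varphi_{\sigma'}/\varphi_\sigma|\le C\exp(Ck^{-\kappa}|z|^2)$ on $\mathbb C^b$. Together with Lemma A.1(a), this yields $|G|\le e^{Ck}$ for $|z|\le k^{(1+\kappa)/2}$. The homogeneous parts of $G$ therefore satisfy
$$k^{n/2}\|G_n\|\le e^{Ck}k^{-\kappa n/2}. \tag{4}$$

Put $\rho=\sqrt k\log k$, $n_1=\lceil4k/\kappa\rceil$ and $P=\sum_{n\le n_1}G_n$. Since $\rho\le k^{1/2+\kappa/4}$, (4) gives
$$|G-P|\le e^{Ck}k^{-k}\qquad\text{for }|z|\le\rho. \tag{5}$$
On the real ball of radius $\sqrt k$ we have $\varphi_\sigma\ge e^{-Ck}$. The hypothesis and (5) thus imply $\int_{S\cap\{|z|\le\sqrt k\}}|P|\le e^{Ck}k^{-k}$. By Lemma 3.6,
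$$k^{n/2}\|G_n\|\le e^{Ck}k^{-k+\nu n/2}\qquad(n\le n_1). \tag{6}$$

Take the geometric mean of (4) and (6) with weights $1-\alpha$ and $\alpha$. Because $\alpha\nu=(1-\alpha)\kappa$, the degree cancels on the right, and
$$k^{n/2}\|G_n\|\le e^{Ck}k^{-\alpha k}\qquad(n\le n_1).$$
Summing over $n\le n_1$ and using (5) gives $|G|\le(\log k)^{Ck}k^{-\alpha k}$ for $|z|\le\rho$.

By Lemma A.1, $U_b\ge e^{-Ck}$ on the real ball of radius $\rho$, and both densities have mass at most $k^{-2k}$ outside it. Hence
$$h^2(p_b,p_b')\le\int_{|z|\le\rho}\frac{G^2}{U_b}\,\varphi_\sigma+2k^{-2k}\le(\log k)^{Ck}k^{-2\alpha k}.$$
For large $k$, the factor $(\log k)^{Ck}$ is at most $k^{\eta k}=\Delta^{-\eta}$. ∎

*Proof of Theorem 3.4, upper bounds.* For each maximal design $b$, put $S_b=\{\pi_b\ge c_0\}$. If $c_0$ is small enough, $(S_b,1)$ is admissible. For a polyhedral protocol and small $c_0$, the set $S_b$ equals $\{\pi_b>0\}$ up to a null set, so $(S_b,\nu)$ is admissible for every $\nu>1/w$.

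By Lemma A.3, with probability at least $1-1/N$ we have $\|q^{\hat\theta_N}-q^\theta\|_1\le N^{-1/2+o(1)}$. By (1), and because $I_0$ is always recorded, Proposition 3.7 then applies with $\Delta=N^{-1/2+o(1)}$. As $\eta$ is arbitrary, on this event
$$h^2\big(p_b^{\hat\theta_N},p_b^\theta\big)\le N^{-\kappa/(\kappa+\nu)+o(1)}\qquad\text{for all maximal }b .$$

For a covered task, $c\cup\{i\}$ lies in a maximal design, so the same bound holds for $p_{c\cup\{i\}}$. Lemma A.4 converts it into the asserted bound on the squared error. By the same lemma, the exceptional event contributes at most $C/N$. All bounds are uniform in $\theta$. Take $\nu=1$ for (a), and let $\nu\downarrow1/w$ for (b). ∎

### 3.5 Examples of Protocols and their Exponents

We return to Section 2.1 with $\kappa=1$. There is one covered task, the risk is the mean squared forecast error for a new patient, and $w=w(S)$.

**Example 3.8 (one score).** If the test is ordered when a linear score exceeds a threshold, then $w=\infty$ and the exponent is $1$. If it is ordered when the score lies in a bounded interval, then $w=1$ and the exponent is $1/2$. The latter protocol shows that Theorem 3.4(a) is sharp, for every $\kappa$.

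**Example 3.9 (decision trees).** Let $S$ be a union of boxes, and let $R_l$ be the set of coordinates that box $l$ bounds on both sides. Then $L_l=\{z:z_j=0\text{ for }j\in R_l\}$. A polynomial vanishes to order $m$ on $L_l$ exactly if each of its monomials $z^\beta$ satisfies $\sum_{j\in R_l}\beta_j\ge m$. As in Bocci et al. (2016), $w$ is therefore the value of a linear program:
$$w=\min\Big\{\sum_jy_j:\ y\ge0,\ \sum_{j\in R_l}y_j\ge1\text{ for all }l\Big\}.$$

Suppose the test is ordered when at least $r$ of the $d$ values lie in given bounded intervals. The $R_l$ are then all sets of size $r$. Averaging the constraints gives $w\ge d/r$, and $y_j=1/r$ attains this value. The exponent is $d/(d+r)$, which ranges over all rationals in $[1/2,1)$.

**Example 3.10 (oblique rules).** Let $d=3$, and let $S$ be a union of $r$ prisms with bounded cross-sections around lines through the origin. Then $w$ is the classical Waldschmidt constant of $r$ points in the projective plane. For $r\ge10$ very general points, Nagata (1959) conjectured $w=\sqrt r$ and proved it for perfect squares. By Theorem 3.4, this equality holds if and only if the minimax exponent is $\sqrt r/(1+\sqrt r)$.

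## 4 Optimality of the Exponent

**Theorem 4.1.** *For every polyhedral protocol, $\inf_{\hat F}\mathcal R_N(\hat F)\ge N^{-\kappa w/(1+\kappa w)-o(1)}$. This holds even if the protocol and the noise levels are known.*

We need a perturbation that is nearly invisible under one maximal design and exactly invisible under all other active designs. The next lemma provides both properties.

**Lemma 4.2.** *Let $S\subset\mathbb R^D$ be polyhedral and $0<\nu<1/w(S)$. For all large $n$ there is a real polynomial $P=\sum_\beta c_\beta\mathrm{He}_\beta$ of degree at most $n$ such that*
$$\|P\|_{L^2(\gamma)}=1,\qquad\|P\mathbf 1_S\|_{L^2(\gamma)}\le C^nn^{-\nu n/2},\qquad c_\beta=0\ \text{ whenever some }\beta_j=0 .$$

*Proof.* Choose $Q\neq0$ vanishing to order $m$ on $\bigcup_l L_l$, and $\xi\in(0,1)$, such that $(1-\xi)m/\deg Q>\nu$. Put $r=\lfloor(1-\xi)n/\deg Q\rfloor$.

The polynomials $Q^rV$ with $\deg V\le\xi n$ form a space of dimension at least $(\xi n)^D/D!$. The last requirement of the lemma imposes at most $D(n+1)^{D-1}$ linear conditions. For large $n$ there is thus a solution $P$ of norm one. It vanishes to order $rm\ge\nu n$ on each $L_l$.

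The closure of a polyhedron is the sum of a polytope and its recession cone. So $\Pi_l$ lies within a fixed distance $R_0$ of $L_l$. For $x\in L_l$, let $P_x(y)=P(x+y)$, where $y\in L_l^\perp$. Apply (F1) to $P_x(\sqrt n\,\cdot)$ on the unit ball. Since $\varphi\ge e^{-Cn}$ on the ball of radius $\sqrt n$, this gives
$$|P_x(y)|\le C^n\|P_x\|_{L^2(\gamma)}\qquad\text{for complex }|y|\le\sqrt n .$$
For $|y|\le R_0$, the Schwarz lemma improves this bound by the factor $(R_0/\sqrt n)^{\nu n}$. Square, integrate against $\gamma$ over $\{|y|\le R_0\}$, and sum over $l$. ∎

**Remark 4.3.** For polyhedral $S$, let $C_n(S)$ be the best constant in $\|P\|_{L^2(\gamma)}\le C_n(S)\|P\mathbf 1_S\|_{L^2(\gamma)}$ over $\deg P\le n$. Then
$$\log C_n(S)=\Big(\frac1{2w(S)}+o(1)\Big)\,n\log n .$$
Lemma 4.2 gives the lower bound. The upper bound follows from Lemma 3.6 with $k=n$, since $\|P_l\|_{L^2(\gamma)}\le(Cn)^{l/2}\|P_l\|$ for $l\le n$.

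*Proof of Theorem 4.1.* Take all $\sigma_j$ equal and rescale them to $1$. This changes $B$ but not $w$. Let $b$ be a maximal design attaining $w$, let $i$ be a slot of $b$ at its last time, and put $c=b\setminus\{i\}$ and $D=|c|$. By Assumption 3.1, this last time is positive, so $(c,i)$ is a covered task.

*Step 1: two-point reduction.* We use the models (2). They share the density $p_c$, and $F^-=-F^+$. If $h^2(q^+,q^-)\le1/N$, Le Cam's inequality (Tsybakov, 2009, Chapter 2) gives
$$\inf_{\hat F}\mathcal R_N(\hat F)\ge\frac12\Big(1-\frac1{2N}\Big)^{2N}\int(F^+)^2p_c\ge\frac18\int(F^+)^2p_c. \tag{7}$$

If $w=\infty$, take $\mu_c=\delta_0$ and $\zeta=(2N)^{-1/2}\delta_0$. Then $h^2(q^+,q^-)\le h^2(\mu_+,\mu_-)\le1/N$, and (7) gives the bound $B^2/(16N)$. From now on let $w<\infty$ and $0<\nu<1/w$.

*Step 2: the observed region.* The probability that the protocol follows $b$ up to its last time depends only on earlier values. It equals $\pi_b$ plus terms $\pi_a$ with $a\supsetneq b$, and these vanish almost everywhere by maximality. Hence $\{\pi_b>0\}=S\times\mathbb R$ up to a null set.

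A generic section shows that $S\subset\mathbb R^c$ is polyhedral. Fixing a generic value of $z_i$ in the polynomials of Definition 3.3 shows $w(S)\le w$. Let $P$ be the polynomial of Lemma 4.2 for $S$, $\nu$ and a large $n$.

*Step 3: the latent laws.* Put $\ell=Bn^{(1-\kappa)/2}$ and $K=\lceil4n/\kappa\rceil$. Let $\lambda$ be uniform on $[-\ell,\ell]^D$, and put $\mu_c=(1-e^{-n})\delta_0+e^{-n}\lambda$. Assumption 3.1 holds because $e^{-n/m}\ell\le Bm^{(1-\kappa)/2}$.

Let $e_s(x)=\sum_re_{s,r}x^r$ be the orthonormal Legendre polynomials on $[-1,1]$, and put $\psi_r=\sum_{s\le K}e_{s,r}e_s$. Then $\int_{-1}^1x^s\psi_r\,dx=\mathbf 1_{\{r=s\}}$ for $0\le r,s\le K$. Since $|e_{s,r}|\le C^s$, we also have $|\psi_r|\le C^n$ on $[-1,1]$. On $[-\ell,\ell]^D$ define
$$\zeta(dx)=\delta\sum_\beta c_\beta\,\beta!\prod_{j=1}^D\ell^{-\beta_j-1}\psi_{\beta_j}(x_j/\ell)\,dx,\qquad\delta=C_1^{-n}n^{-\kappa n/2}.$$

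From $c_\beta^2\,\beta!\le1$ we get $|c_\beta|\,\beta!\,\ell^{-|\beta|}\le(\sqrt n/\ell)^{|\beta|}\le C^nn^{\kappa n/2}$. For a large constant $C_1$ this gives $|\zeta|\le e^{-n}\lambda\le\mu_c$. Only indices with all $\beta_j\ge1$ occur, so $\zeta$ is degenerate.

*Step 4: the observed densities.* Write $\mu_c*\varphi=\varphi U$ and $\zeta*\varphi=\varphi G$. Then $U\ge1/2$ and $\int U\,d\gamma=1$. By (F4), $G=\sum_\beta(\int x^\beta d\zeta)\,\mathrm{He}_\beta/\beta!$. The terms with $|\beta|\le K$ sum to $\delta P$, and $|\int x^\beta d\zeta|\le\ell^{|\beta|}$ for all $\beta$. Thus, for large $n$,
$$\|G-\delta P\|_{L^2(\gamma)}^2\le\sum_{m>K}\frac{(D\ell^2)^m}{m!}\le\sum_{m>K}(eDB^2n^{-\kappa})^m\le C^nn^{-4n}\le\delta^2n^{-2n}. \tag{8}$$

No other active design contains $b$, and $\zeta$ is degenerate. So $q^+$ and $q^-$ differ only on the design $b$, where
$$p_b^\pm(z,y)=\varphi(z)\big[U(z)g_+(y)\pm G(z)g_-(y)\big],\qquad g_\pm(y)=\frac{\varphi(y-B)\pm\varphi(y+B)}2 .$$
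Using $|g_-|\le g_+$, then (8) and Lemma 4.2, we obtain
$$h^2(q^+,q^-)\le\int_{S\times\mathbb R}\frac{(p_b^+-p_b^-)^2}{p_b^++p_b^-}\le4\int_SG^2d\gamma\le C^nn^{-(\kappa+\nu)n}. \tag{9}$$

On the other hand, $F^+=BG/U$. The Cauchy–Schwarz inequality, (F4) and (8) give
$$\int(F^+)^2p_c=B^2\!\int\frac{G^2}U\,d\gamma\ge B^2\Big(\int|G|\,d\gamma\Big)^2\ge B^2\delta^2(3^{-n}-n^{-n})^2\ge C^{-n}n^{-\kappa n}. \tag{10}$$

*Step 5: choice of $n$.* Take the smallest large $n$ for which the right side of (9) is at most $1/N$. Then $n\log n=(1+o(1))\log N/(\kappa+\nu)$. By (7) and (10), the risk is at least $N^{-\kappa/(\kappa+\nu)-o(1)}$. Letting $\nu\uparrow1/w$ proves Theorem 4.1 and completes Theorem 3.4. ∎

## 5 Practical Implications of the Convergence Result

### 5.1 From a Grid to Arbitrary Observation Times

The stability bound behind Theorem 3.4(a) does not need a grid. Let observation times range over $[0,T]$, with a bounded number of recorded slots, and let $X$ be a measurable process. Keep Assumption 3.1 otherwise unchanged. Suppose the data have density $q(a,z)=\pi_a(z)p_a(z)$ with respect to $\lambda(da)\,dz$, where $\lambda$ is a probability measure on designs and $\pi$ depends only on the protocol.

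**Corollary 5.1.** *Suppose there is $c_0\in(0,1]$ such that $\{z:|z|\le1/c_0,\ \pi_a(z)\ge c_0\}$ has volume at least $c_0$ for $\lambda$-almost every $a$. Then, for each small $\eta>0$, any two models satisfy*
$$\int h^2(p_a,p_a')\,\lambda(da)\le C\,\|q-q'\|_1^{\frac{2\kappa}{1+\kappa}-\eta}.$$

*Proof.* Apply Proposition 3.7 in case (A) with $\Delta_a=\|q-q'\|_1+c_0^{-1}\int\pi_a|p_a-p_a'|$. Its constant is uniform in $a$. We have $\int\Delta_a\,d\lambda=(1+c_0^{-1})\|q-q'\|_1$, and the exponent lies in $(0,1)$. Jensen's inequality finishes the proof. ∎

For bounded processes, a squared Hellinger error $\varepsilon$ on the recorded data therefore implies an error of at most $\varepsilon^{1/2-o(1)}$ on the whole population. We do not determine minimax rates in continuous time, which also depend on the regularity of the paths.

### 5.2 Practical Meaning of the Assumptions

*The noise law matters.* In Section 2.1, take one baseline value bounded by $B$, standard Laplace noise and $S=(B,\infty)$. On $S$, the convolution of a signed measure $\zeta$ on $[-B,B]$ with the noise density equals $\frac12e^{-z}\int e^xd\zeta$. Any $\zeta\ne0$ in (2) with $\int e^xd\zeta=0$ gives equal data laws and different forecasts. So coverage no longer implies identifiability.

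*The tails matter.* The sub-Gaussian class, $\kappa=0$, contains the class for every $\kappa>0$. If $w<\infty$, Theorem 4.1 therefore rules out every polynomial rate over sub-Gaussian processes.

*The exponents are asymptotic.* The constants and the $o(1)$ terms depend on the grid, the protocol and the signal-to-noise ratio, and they may be large. The exponent depends only on the directions in which the tested region is unbounded, and not on the fraction of patients tested. We also assume that an approximate minimiser of the objective is found.

## 6 Conclusion

Under Gaussian observation noise, a forecast is identifiable exactly when its inputs and its target are recorded together with positive probability. A single likelihood-trained jump ODE learns all such forecasts at a polynomial rate under every sequential protocol. For threshold protocols the optimal exponent is $\kappa w/(1+\kappa w)$. Here $\kappa$ describes the tails of the process, and $w$ measures how hard it is for a polynomial to vanish along the directions that the protocol explores.

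## Appendix A: Statistical Lemmas

All bounds are uniform over $\Theta$. For a slot $i=(t,j)$ we write $\sigma_i=\sigma_j$.

**Lemma A.1.** *We have $p_a=\varphi_\sigma U_a$ with $U_a$ entire, and:*

*(a) $|U_a(z)|\le C\exp(C|z|^{2/(1+\kappa)})$ on $\mathbb C^a$, and $U_a(z)\ge e^{-C(1+|z|)}$ on $\mathbb R^a$;*

*(b) $p_a(z)\le Ce^{-|z|^2/C}$ on $\mathbb R^a$;*

*(c) $\mathbb E[O_i^2\mid O_a=z]\le C(1+|z|^2)$ for $i\notin a$.*

*Proof.* We have $U_a(z)=\mathbb E\exp\sum_{i\in a}(z_iX_i-X_i^2/2)/\sigma_i^2$. Put $g=(1+\kappa)/2$. The moment assumption and the inequality $(x/m)^m\le e^x$ give, for $t\ge0$,
$$\mathbb Ee^{t|X_a|}\le1+\sum_{m\ge1}2^{-m}\big((Ct)^{1/g}/m\big)^{gm}\le2\exp(Ct^{1/g}).$$
This proves that $U_a$ is entire and satisfies the upper bound in (a). The lower bound is Jensen's inequality.

The moment assumption also gives $\mathbb Ee^{|X_a|^2/C_2}\le2$ for a constant $C_2$. Splitting $p_a(z)=\mathbb E\varphi_\sigma(z-X_a)$ according to whether $|X_a|\le|z|/2$ proves (b).

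For (c), Jensen's inequality, Bayes' rule and (a) give
$$\exp\big(\mathbb E[X_i^2\mid O_a=z]/C_2\big)\le\frac{C\,\mathbb Ee^{X_i^2/C_2}}{p_a(z)}\le e^{C(1+|z|^2)}.$$
Take logarithms and add $\sigma_i^2$. ∎

**Lemma A.2.** *If $\|p_{I_0}-p_{I_0}'\|_1\le k^{-k}$ with $k\ge2$, then $|\sigma_j^2-\sigma_j'^2|\le Ck^{-\kappa}$ for all $j$.*

*Proof.* Let $i=(0,j)$. By symmetry assume $\tau=\sigma_j'^2-\sigma_j^2\ge0$. Put $m=\lfloor k/2\rfloor$ and $f(z)=\mathbb E(z+\mathrm i\sigma_j\xi)^{2m}$, where $\xi$ is an independent standard normal variable. This rescaled Hermite polynomial satisfies $\mathbb Ef(x+\sigma_j\xi)=x^{2m}$. Hence
$$\mathbb Ef(O_i)=\mathbb EX_i^{2m}\le(Cm^{1-\kappa})^m,\qquad\mathbb E'f(O_i)=\mathbb E'(X_i+\sqrt\tau\,\xi)^{2m}\ge\tau^mm! .$$
The last inequality holds because, in the binomial expansion, the odd terms vanish and the even terms are nonnegative.

Under both models $O_i$ is sub-Gaussian, so $f(O_i)$ has $L^2$-norm at most $(Cm)^m$. By the Cauchy–Schwarz inequality, the two means differ by at most $k^{-k/2}(Cm)^m\le C^m$. Thus $\tau^mm!\le(Cm^{1-\kappa})^m$, which gives $\tau\le Ck^{-\kappa}$. ∎

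**Lemma A.3.** *For large $N$, with probability at least $1-1/N$,*
$$h^2(q^{\hat\theta_N},q^\theta)\le t_N:=(\log N)^{|I|+2}/N .$$

*Proof.* Choose $r=C\sqrt{\log N}$ so that the bound in Lemma A.1(b), for $a=I$, has integral at most $N^{-3}$ outside the ball of radius $r$. Each $p_I$ is entire, with
$$|p_I(z)|\le C\exp\big(|\operatorname{Im}z|^2/(2\sigma_-^2)\big)\le N^C\qquad\text{for }|z|\le2r .$$
On the ball of radius $r$, it is therefore within $N^{-3}$ of its Taylor polynomial of degree $\lceil C\log N\rceil$.

In the supremum norm on the real ball, these polynomials form a bounded subset of a space of dimension at most $(C\log N)^{|I|}$. By the volumetric covering bound, $\Theta$ splits into at most $\exp(C(\log N)^{|I|+1})$ cells, within each of which the densities $p_I$ differ by at most $4N^{-3}$ on that ball.

For a cell, let $\bar p$ be the pointwise supremum of its densities $p_I$, and put $\bar q(a,z)=\pi_a(z)\int\bar p(z,z')\,dz'$. By (1), each $\theta'$ in the cell satisfies $q^{\theta'}\le\bar q$ and, for large $N$,
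$$\int(\bar q-q^{\theta'})=\int(\bar p-p_I^{\theta'})\le N^{-2}.$$
If the cell contains some $\theta'$ with $h^2(q^{\theta'},q^\theta)>t_N$, then
$$\int\sqrt{\bar q\,q^\theta}\le\int\sqrt{q^{\theta'}q^\theta}+\int\sqrt{(\bar q-q^{\theta'})\,q^\theta}\le1-\frac{t_N}2+\frac1N .$$

The factors $\pi_a$ cancel in likelihood ratios. So if $\hat\theta_N$ lies in this cell, the product of $\bar q/q^\theta$ over the sample is at least $e^{-1}$. By Markov's inequality for the square root of this product, that event has probability at most $e^{3/2-Nt_N/2}$. A union bound over the cells finishes the proof. ∎

**Lemma A.4.** *Let $F,F'$ solve the task $(c,i)$ under two models, and put $a=c\cup\{i\}$. For $N\ge3$,*
$$\int(F-F')^2p_c\le C\min\big\{1,\ (\log N)^2h^2(p_a,p_a')+N^{-1}\big\}.$$

*Proof.* Since $i\notin c$, we have $F(z)=\mathbb E[O_i\mid O_c=z]$, and likewise for $F'$. By Lemma A.1(c), $(F-F')^2\le C(1+|z|^2)$. By Lemma A.1(b), the integral is therefore bounded, and the region $|z|>\log N$ contributes at most $C/N$.

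For fixed $z$,
$$(F-F')(p_c+p_c')=\int(2y-F-F')\,(p_a-p_a')(z,y)\,dy .$$
Factor $p_a-p_a'=(\sqrt{p_a}+\sqrt{p_a'})(\sqrt{p_a}-\sqrt{p_a'})$. The Cauchy–Schwarz inequality and Lemma A.1(c) then give
$$(F-F')^2(p_c+p_c')\le C(1+|z|^2)\int\big(\sqrt{p_a}-\sqrt{p_a'}\big)^2(z,y)\,dy .$$
Integrating over $|z|\le\log N$ proves the claim. ∎
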